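# The price of unknown densities in sequential anomaly identification with sampling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent data sources must be classified as regular or anomalous, under two familywise error constraints and a sampling budget, when both hypotheses are composite. Tsopelakos, Fellouris and Milenkovic proved that, for compact and regular classes of densities, one policy comes within $o(L)$ of the optimal expected stopping time, where $L$ is the absolute logarithm of the error level. We identify this remainder. For arbitrary testable classes, we construct a policy whose excess over the exact optimum is bounded by the redundancies of universal codes, divided by the information numbers, plus $O(\log L)$. When the budget binds and the anomalous densities have a common projection on the regular class, with bounded likelihood ratios, this bound is minimax optimal, including its leading constant. The minimax excess has order $L^{d/(2s+d)}$ for Hölder densities and $L^{1/3}$ for monotone densities. A second policy obeys the budget at every instant. It is first-order optimal without regularity conditions, and it attains the same rates under a bracketing condition.

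## I. Introduction

A system that monitors many sensors, links or frequency bands can often read only a few of them at a time, and it rarely knows the exact law of a faulty unit. It must learn these laws from the same observations that it uses to locate the faults. This paper determines how much that learning delays the decision.

For simple hypotheses, first-order optimal procedures were obtained by Song and Fellouris [2] under full sampling, and by Tsopelakos and Fellouris [3], [4] under sampling constraints. Tsopelakos, Fellouris and Milenkovic [1] treated nonparametric composite hypotheses. Their policy is optimal up to a factor $1+o(1)$ as the error levels $\alpha,\beta$ vanish with $|\log\alpha|\sim r|\log\beta|$. Their analysis requires compact classes, moment and continuity conditions, and a quickly convergent density estimator. It gives no rate for the remainder.

First-order theory is now available for much more general classes. Ram and Ramdas [5] found the optimal growth rate of evidence against an arbitrary null. Ramdas [6] and Degenne and Serré [7] showed that this rate governs expected sample sizes, and that one test attains it over any separable class of alternatives. The latter work also covers identification when one source is sampled per instant. Finer expansions are known in other settings. For example, Pollak [8] obtained the $\log L$ cost of an unknown parameter in a one-parameter exponential family, and Liu and Song [9] gave a second-order analysis of fully sampled multiple testing.

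Our statistics use the log-optimal e-variable against a mixture, due to Grünwald, de Heide and Koolen [10], in the general form of Larsson, Ramdas and Ruf [11]. It is known that coding redundancy bounds the loss in expected log-evidence at a fixed sample size [12], and universal codes have been used to obtain first-order optimal tests [13]. We need a pathwise comparison with an arbitrary competing policy, in the spirit of the competitive optimality of Bell and Cover [14].

In this work, the benchmark is the exact optimum $\mathcal J_{\boldsymbol f}$, the smallest expected stopping time of a valid policy tailored to the true densities. We call the excess over it the *regret*, and we prove the following results.

1. One policy has regret at most a weighted sum of coding redundancies plus $O(\log L)$. No compactness, convexity or moment condition is imposed on the hypotheses (Theorem VI.1).
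2. A policy that obeys the budget at every instant is first-order optimal in the same generality, however $\alpha$ and $\beta$ vanish (Theorem VI.2). Under a bracketing condition, it also satisfies a redundancy bound (Theorem VI.3).
3. Conversely, every policy defines a code. For a class of problems that includes simple regular hypotheses, this gives the minimax regret with its leading constant (Theorem VII.1).

Section II formulates the problem, Section III collects known results, and Section IV gives a lower bound. The policies are defined in Section V and analyzed in Section VI. Section VII determines the minimax regret, Section VIII contains examples, and Section IX concludes. Auxiliary lemmas are proved in the appendices.

We write $[M]=\{1,\dots,M\}$ and $x^+=x\vee0$. We denote the Kullback–Leibler divergence by $D$, and the $n$-fold product of a density $f$ by $f^{\otimes n}$. The relation $x\asymp y$ means that $x/y$ stays between two positive constants.

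## II. Problem formulation

There are $M$ independent sources. Source $i$ produces iid observations with density $f_i\in\Phi_i=\Phi_i^0\cup\Phi_i^1$ with respect to a $\sigma$-finite measure, where the two classes are nonempty and disjoint. We denote by $X_i(n)$ the $n$th observation *collected* from source $i$. We assume that $\Phi_i$ is separable in $\mathsf L^1$. This holds whenever the sample space is countably generated or $\Phi_i$ is compact.

Let $h_i\in\{0,1\}$ be such that $f_i\in\Phi_i^{h_i}$. The anomalous set is $A=\{i:h_i=1\}$, and $\boldsymbol\Phi_A$ is the set of vectors $\boldsymbol f=(f_1,\dots,f_M)$ with anomalous set $A$.

At each instant $t$, a policy $(R,T,\Delta)$ samples a possibly empty set $R(t)\subseteq[M]$, chosen using the past and independent randomization. It stops at time $T$ and declares $\Delta$ to be the anomalous set. Let $N_i(t)$ be the number of observations taken from source $i$ up to time $t$. The event $\{N_i(T)=m\}$, and the outcome of the policy on it, are determined by $X_i(1),\dots,X_i(m)$, the other sources, and the randomization.

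As in [1], a policy belongs to $\mathcal C(\alpha,\beta)$ if, for every $A$ and $\boldsymbol f\in\boldsymbol\Phi_A$,
$$
\mathsf P_{\boldsymbol f}(T<\infty,\ \Delta\setminus A\ne\emptyset)\le\alpha,\qquad
\mathsf P_{\boldsymbol f}(T<\infty,\ A\setminus\Delta\ne\emptyset)\le\beta .
$$
Given $K\in(0,M]$, it belongs to $\mathcal C(\alpha,\beta,K)$ if, in addition,
$$
\sum_i\mathsf E_{\boldsymbol f}N_i(T)\le K\,\mathsf E_{\boldsymbol f}T\quad\text{for every }\boldsymbol f. \tag{1}
$$
We denote by $\mathcal J_{\boldsymbol f}$ the infimum of $\mathsf E_{\boldsymbol f}T$ over $\mathcal C(\alpha,\beta,K)$.

We also consider the stronger *hard budget*
$$
|R(t)|\le\lceil K\rceil\quad\text{and}\quad\sum_iN_i(t)\le Kt\qquad\text{for all }t. \tag{2}
$$
Let $\mathcal J^{\rm s}_{\boldsymbol f}\ge\mathcal J_{\boldsymbol f}$ be the infimum over the policies in $\mathcal C(\alpha,\beta)$ that satisfy $\sum_iN_i(T)\le KT$ almost surely. These include all policies that satisfy (2).

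The first-order results allow $\alpha,\beta\to0$ in any manner. For bounds on the regret we fix $r\ge1$ and assume
$$
L:=|\log\alpha|\ge2,\qquad L/r\le|\log\beta|\le rL. \tag{3}
$$
These bounds are uniform over a set $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_M\subseteq\boldsymbol\Phi_A$ with $\mathsf L^1$-compact factors. Any single $\boldsymbol f$ forms such a set.

The constants $c,C>0$ may change from line to line. They may depend on $M,K,r$, the classes, $\mathcal K$, the sequences $(S_j)$ below, and fixed tolerances. They never depend on $\alpha$, $\beta$, $\boldsymbol f\in\mathcal K$, the codes, or a competing policy.

## III. Background results

### A. Information numbers

An *e-variable of order $n$* for a class $\mathcal G$ is a measurable function $S\ge0$ of $n$ observations with $\mathsf E_gS\le1$ for all $g\in\mathcal G$. For $f\in\Phi_i^h$, the rate of [5] is
$$
\Gamma_i(f):=\sup\ n^{-1}\mathsf E_f\log S,
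$$
where the supremum is over all $n$ and all e-variables $S$ of order $n$ for $\Phi_i^{1-h}$ with $\log S$ bounded. Our only further standing assumption is
$$
0<\Gamma_i(f)<\infty\qquad\text{for all }i\in[M],\ f\in\Phi_i. \tag{4}
$$
Positivity is necessary for a finite expected stopping time at small error levels, by Theorem IV.1. Finiteness is implied by the assumptions of [1], since Jensen's inequality gives
$$
\Gamma_i(f)\le I:=\inf_{g\in\Phi_i^{1-h}}D(f,g).
$$

Let $S$ be any e-variable of order $n$ for $\Phi_i^{1-h}$. Truncating $(1+S)/2$ and using monotone convergence, we obtain
$$
\mathsf E_f\log(1+S)\le n\Gamma_i(f)+\log2. \tag{5}
$$
In particular, $S$ is finite $\mathsf P_f$-almost surely.

**Lemma III.1.** *Suppose that $I<\infty$ and that, for every $\epsilon>0$, the class $\Phi_i^{1-h}$ is covered by finitely many sets $\{g:g\le u\}$ with $u>0$ and $\mathsf E_f\log(f/u)\ge I-\epsilon$. Then $\Gamma_i(f)=I$.*

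*Proof.* The function $S=\min_u\prod_{k\le n}(f/u)(X_i(k))$ is an e-variable, and $\liminf_n n^{-1}\log S\ge I-\epsilon$ almost surely. Apply (5) and Fatou's lemma. ∎

The compactness and local oscillation conditions (a) and (g) of [1] provide such covers. In the setting of [1], therefore, (4) holds and $\Gamma_i$ equals the information number used there.

For $S$ with bounded logarithm, $f\mapsto\mathsf E_f\log S$ is $\mathsf L^1$-continuous. Thus $\Gamma_i$ is lower semicontinuous on $\Phi_i^h$ and has a positive minimum on compact subsets. Applying the Lindelöf property to the sets $\{\Gamma_i>x\}$, for rational $x$, we obtain e-variables $S_1,S_2,\dots$ for $\Phi_i^{1-h}$, of orders $k_j$ and with $|\log S_j|\le B_j$, such that
$$
\sup_j\mu_j(f)=\Gamma_i(f)\quad\text{for all }f\in\Phi_i^h,\qquad \mu_j(f):=k_j^{-1}\mathsf E_f\log S_j. \tag{6}
$$
This construction is from [6], [7]. We fix such a sequence for each pair $(i,h)$.

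### B. Numeraires and codes

By [11, Theorem 2.6], for every class $\mathcal G$ and every probability density $q_n$ of $n$ observations, there is a *numeraire*. This is a $q_n$-almost surely positive e-variable $W_n$ for $\mathcal G$ such that
$$
\mathsf E_{q_n}[S/W_n]\le1\quad\text{for every e-variable }S\text{ of order }n\text{ for }\mathcal G. \tag{7}
$$

A *code* is a sequence $q=(q_n)$ of such densities, each being the marginal of the next. Its *redundancy* $D(f^{\otimes n},q_n)$ is nondecreasing in $n$. Any single $q_n$ extends to a code. The average of $J$ codes has redundancy at most $\log J$ above that of each of them.

The minimax redundancy of a class $\mathcal G$ is
$$
\mathcal R^*(n;\mathcal G):=\inf_{q_n}\sup_{f\in\mathcal G}D(f^{\otimes n},q_n).
$$
When it is finite, the redundancy–capacity theorem [15] states that
$$
\mathcal R^*(n;\mathcal G)=\sup_\Pi\ \inf_{q_n}\sum_f\Pi(f)D(f^{\otimes n},q_n), \tag{8}
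$$
where $\Pi$ ranges over finitely supported priors on $\mathcal G$. The inner infimum is the mutual information between $f$ and $n$ conditionally iid observations, which is concave in $n$ and vanishes at $n=0$. Hence
$$
\mathcal R^*(n;\mathcal G)\text{ is nondecreasing, and }\mathcal R^*(n;\mathcal G)/n\text{ is nonincreasing.} \tag{9}
$$

## IV. Universal lower bound

Set
$$
b_1:=\log\frac M\alpha,\quad b_0:=\log\frac M\beta,\quad \theta_i:=\frac{b_{h_i}}{\Gamma_i(f_i)},\quad
\Psi(x):=\max\Big\{\max_ix_i,\ \frac1K\sum_ix_i\Big\}.
$$
The next proof adapts the repetition argument of [6], [7].

**Theorem IV.1.** *If a policy in $\mathcal C(\alpha,\beta)$ has $\mathsf E_{\boldsymbol f}T<\infty$, then*
$$
\Gamma_i(f_i)\big(\mathsf E_{\boldsymbol f}N_i(T)+1\big)\ge(1-\beta)|\log\alpha|-\log2,\qquad i\in A, \tag{10}
$$
*and the same holds for $i\notin A$ with $\alpha,\beta$ interchanged. Consequently, $\mathcal J_{\boldsymbol f}\ge(1-o(1))\Psi(\theta)$ as $\alpha,\beta\to0$.*

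*Proof.* Fix $i\in A$ and $m\ge1$, and put
$$
G=\{T<\infty,\ i\in\Delta,\ N_i(T)\le m\},\quad S=\tfrac12(1+\mathbf 1_G/\alpha),\quad \nu=(N_i(T)\vee1)\wedge m .
$$
Run the policy repeatedly along the observations of source $i$. Each run consumes $\nu$ of them, with the other sources and the randomization simulated afresh under $\boldsymbol f$. Let $J\le n$ be the number of runs needed to consume at least $n$ observations.

By optional stopping, the product of the first $J$ copies of $S$ has mean at most one under every $g\in\Phi_i^0$. Its average over the simulated variables is an e-variable of order $n+m$ with bounded logarithm. Jensen's inequality and Wald's identity give
$$
(n+m)\Gamma_i(f_i)\ge\mathsf EJ\cdot\mathsf E\log S,\qquad \mathsf EJ\cdot\mathsf E\nu\ge n.
$$
Letting $n\to\infty$, we get $\Gamma_i(f_i)\mathsf E\nu\ge\mathsf P(G)|\log\alpha|-\log2$. Letting $m\to\infty$ proves (10). Finally, (1) implies $\mathsf ET\ge\Psi(\mathsf EN_1(T),\dots,\mathsf EN_M(T))$. ∎

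Under the assumptions of [1], $\Psi(\theta)$ is asymptotically equal to the lower bound given there.

## V. A family of policies

### A. Test statistics

For each pair $(i,h)$, choose a code $q$ intended for $\Phi_i^h$. It may depend on $\alpha$ and $\beta$. For $f\in\Phi_i^h$, write $\mathcal R_i(n;f):=D(f^{\otimes n},q_n)$. Let $W_n$ be the numeraire of $q_n$ for $\Phi_i^{1-h}$.

Let $Y_j(m,n)$ be the sum of $\log S_j$ over the $\lfloor(n-m)/k_j\rfloor$ consecutive complete blocks of $X_i(m+1),\dots,X_i(n)$. Set $\Lambda_i^h(0):=0$ and
$$
\Lambda_i^h(n):=\log\frac{W_n+\sum_{j\ge1}2^{-j}e^{Y_j(0,n)}}{2n(n+1)},\qquad n\ge1 .
$$
By construction,
$$
\mathsf E_g\sum_{n\ge1}e^{\Lambda_i^h(n)}\le1\qquad\text{for all }g\in\Phi_i^{1-h}. \tag{11}
$$

### B. Stopping and decision rules

Let $\sigma_i^h:=\inf\{n\ge1:\Lambda_i^h(n)\ge b_h\}$ and $\tau_i:=\sigma_i^0\wedge\sigma_i^1$. Source $i$ is *open* until it has been sampled $\tau_i$ times. It is declared anomalous if $\tau_i=\sigma_i^1$.

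By (11) and Markov's inequality,
$$
\mathsf P_{\boldsymbol f}(\sigma_i^{1-h_i}<\infty)\le e^{-b_{1-h_i}}. \tag{12}
$$
Thus both error constraints hold, in whatever order the sources are sampled. By Lemma A.1(i), each $\tau_i$ has finite moments under every $\boldsymbol f$. We put
$$
U:=\max_i\tau_i,\qquad V:=\frac1K\sum_i\tau_i,\qquad\text{so that }\Psi(\tau)=U\vee V.
$$

### C. A sampling rule for the hard budget

Let $z:=2+(b_0\wedge b_1)$ and
$$
a_j(n):=B_j\Big(1+\sqrt{2n\log(2^{j+1}n(n+1)z)}\Big).
$$
We define a lower confidence bound for the information number and, for $0\le n<\tau_i$, a forecast of the remaining sample size:
$$
\hat\Gamma_i^h(n):=\max_{j\le n}\frac{(Y_j(0,n)-a_j(n))^+}{n},\qquad
\hat r_i(n):=\min_{h\in\{0,1\}}\frac{b_h-\Lambda_i^h(n)}{\hat\Gamma_i^h(n)}.
$$
Here $\hat\Gamma_i^h(0):=0$, and division by zero gives $+\infty$.

At instant $t$, sample the $\lfloor Kt\rfloor-\lfloor K(t-1)\rfloor$ open sources with the largest forecasts $\hat r_i(N_i(t-1))$, breaking ties by index. If fewer sources are open, sample them all. Let $T^\star$ be the instant at which the last source closes. This policy satisfies (2), and
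$$
T^\star\le1+\sum_i\tau_i/(K\wedge1). \tag{13}
$$

For integer $K$, $\Psi(\tau)$ is McNaughton's optimal makespan for jobs of known lengths $\tau_i$ [16], and serving the longest remaining jobs first is a classical rule [17]. Related ordering rules appear in [4]. The next lemma shows that a small fixed *relative* error in the forecasts costs nothing.

**Lemma V.1.** *Let $\delta_K:=(\lfloor K\rfloor+1-K)/(2M)$ and $w\ge0$. Suppose that, for all $i$ and $0\le n<\tau_i$,*
$$
\hat r_i(n)\ge(1-\delta_K)(\tau_i-n)-w,
$$
*and that $\hat r_i(n)\le(1+\delta_K)(\tau_i-n)+w$ whenever also $n\ge w$. Then*
$$
T^\star\le\Psi(\tau)+(M+2)(w+1)+1/K.
$$

*Proof.* Call an instant *early* if it samples a source with fewer than $w$ previous observations. There are at most $M(w+1)$ early instants. Let $j$ be a source sampled at $T^\star$. If $j$ is sampled at every instant that is not early, then $T^\star\le\tau_j+M(w+1)$.

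Otherwise, let $t$ be the last instant that is not early and does not sample $j$. Put $r_i=\tau_i-N_i(t-1)$. Then $T^\star\le t+r_j+M(w+1)$.

At least $\lfloor K\rfloor$ sources are preferred to $j$ at $t$. By the two forecast bounds, each of them has $r_i\ge(1-2\delta_K)r_j-2w$. Since at least $\lfloor K\rfloor+1$ sources are open at $t$, all earlier quotas were filled. Therefore
$$
\sum_i\tau_i\ge\lfloor K(t-1)\rfloor+r_j+\lfloor K\rfloor\big((1-2\delta_K)r_j-2w\big)\ge K(t-1+r_j)-1-2Kw,
$$
because $1+\lfloor K\rfloor(1-2\delta_K)\ge K$. Hence $t+r_j\le V+1+2w+1/K$. ∎

### D. A sampling rule for the average budget

A *round* samples all open sources at every instant until they have closed. It lasts $U$ instants and uses $KV$ observations.

Perform one round, which fixes the decision. Let $m=\lceil(b_0+b_1)^2\rceil$. With probability $1-m^{-2}$, stop. Otherwise, perform $m$ further rounds on fresh data, with values $(U_l,V_l)$, and then wait without sampling for
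$$
\Big\lceil\sum_lV_l+m\Big(\sum_l(V_l-U_l)\Big)^+\Big\rceil
$$
instants. Denote the resulting stopping time by $T^\circ$. The rare continuation is a theoretical device for meeting (1) with almost no slack.

**Lemma V.2.** *This policy belongs to $\mathcal C(\alpha,\beta,K)$. Under (3), for $\boldsymbol f\in\mathcal K$,*
$$
\mathsf E_{\boldsymbol f}T^\circ\le(\mathsf E_{\boldsymbol f}U\vee\mathsf E_{\boldsymbol f}V)+C.
$$

*Proof.* Let $\bar D=m^{-1}\sum_l(V_l-U_l)$. Up to a rounding term in $[0,1]$,
$$
\mathsf ET^\circ=\mathsf EU+(\mathsf EU+\mathsf EV)/m+\mathsf E\bar D^+ .
$$
The expected number of observations is $K(1+1/m)\mathsf EV$, and $\mathsf E\bar D^+\ge\mathsf EV-\mathsf EU$. This proves (1). Moreover,
$$
\mathsf E\bar D^+\le(\mathsf EV-\mathsf EU)^++\sqrt{\mathsf E(V-U)^2/m}.
$$
Since $m\ge L^2$ and $\mathsf E\tau_i^2\le CL^2$ by Lemma A.1(i), the bound follows. ∎

## VI. Asymptotic optimality

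When a source $i$ is fixed, we abbreviate $\Lambda=\Lambda_i^{h_i}$, $\sigma=\sigma_i^{h_i}$, $b=b_{h_i}$ and $\Gamma=\Gamma_i(f_i)$.

### A. An oracle inequality for arbitrary classes

We compare our tests with a competing policy run on the same observations. This avoids any expansion of $\mathcal J_{\boldsymbol f}$.

**Lemma VI.1.** *Assume (3). Fix $0<\gamma_i<\min_{\mathcal K_i}\Gamma_i$, and let $H_i=\lceil b_{h_i}/\gamma_i\rceil+1$. For every $\boldsymbol f\in\mathcal K$ and every policy in $\mathcal C(\alpha,\beta)$ with $\mathsf E_{\boldsymbol f}T<\infty$,*
$$
\mathsf E_{\boldsymbol f}\big(\tau_i-N_i(T)\big)^+\le d_i:=\frac{\mathcal R_i(H_i;f_i)}{\gamma_i}+C\log L.
$$

*Proof.* By symmetry, assume $i\in A$, and write $H=H_i$, $\gamma=\gamma_i$. By Lemma A.1(ii), there is an index $j$ for which
$$
\zeta:=\max_{0\le m\le n\le H}\{\gamma(n-m)-Y_j(m,n)\}
$$
satisfies $\mathsf E\zeta\le C\log L$. Let $G_m=\{T<\infty,\ N_i(T)=m,\ i\in\Delta\}$, and define
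$$
Q_n:=\frac1\alpha\sum_{m=0}^n\mathbf 1_{G_m}e^{Y_j(m,n)},\qquad n\in[H].
$$
Replace $f_i$ by any $g\in\Phi_i^0$. The event $G_m$ is independent of $Y_j(m,n)$, and the disjoint events $G_m$ are false alarms. Hence $Q_n$ has mean at most one. By Lemma A.2, there is $\xi\ge0$ such that
$$
\log Q_n\le\Lambda(n)+\xi\quad(n\in[H]),\qquad \mathsf E\xi\le\mathcal R_i(H;f_i)+C\log L .
$$

Suppose that $G_m$ occurs with $m<\sigma\wedge H$, and take $n=(\sigma\wedge H)-1$. If $n\ge1$, then
$$
L+\log M>\Lambda(n)\ge L+\gamma(n-m)-\zeta-\xi .
$$
Consequently, on $\bigcup_mG_m$,
$$
\big((\sigma\wedge H)-N_i(T)\big)^+\le1+(\log M+\zeta+\xi)/\gamma .
$$
This is also true when $n=0$. The complement of $\bigcup_mG_m$ contributes at most $\beta H\le C$ to the expectation. Finally, $\tau_i\le\sigma$, and $\mathsf E(\sigma-H)^+\le C$ by Lemma A.1(i). ∎

**Theorem VI.1.** *Assume (3), and let $\gamma_i,H_i$ be as in Lemma VI.1. For every choice of codes and every $\boldsymbol f\in\mathcal K$,*
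$$
\mathsf E_{\boldsymbol f}T^\circ\le\mathcal J_{\boldsymbol f}+\frac1{K\wedge1}\sum_{i=1}^M\frac{\mathcal R_i(H_i;f_i)}{\gamma_i}+C\log L .
$$

*Proof.* Every competitor satisfies $N_i(T)\le T$. A competitor in $\mathcal C(\alpha,\beta,K)$ also satisfies (1), and one in the class defining $\mathcal J^{\rm s}_{\boldsymbol f}$ satisfies $\Psi(N_1(T),\dots,N_M(T))\le T$. Applying Lemma VI.1 and taking infima, we obtain
$$
\mathsf EU\le\mathcal J_{\boldsymbol f}+\sum_id_i,\qquad
\mathsf EV\le\mathcal J_{\boldsymbol f}+\frac1K\sum_id_i,\qquad
\mathsf E\Psi(\tau)\le\mathcal J^{\rm s}_{\boldsymbol f}+\frac{\sum_id_i}{K\wedge1}. \tag{14}
$$
The first two inequalities and Lemma V.2 prove the claim. ∎

### B. Optimality under the hard budget

Our rate for $T^\star$ uses the following condition. First-order optimality does not need it.

**Condition (B).** For every $i$ and $\epsilon>0$, there are $\lambda>0$ and finitely many brackets $[\ell,u]$, with $0<\ell\le u<\infty$, that cover $\Phi_i$ and satisfy
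$$
\sup_{f\in\Phi_i}\mathsf E_f\log(u/\ell)\le\epsilon,\qquad
\sup_{f\in\Phi_i}\mathsf E_f\big[(u/f)^\lambda+(f/\ell)^\lambda\big]<\infty .
$$

Fix $0<\delta\le\delta_K/3$. With $\bar H_i=\lceil2\theta_i\rceil+1$, we measure the departure of the statistic from linear growth by
$$
e_i:=\max_{0\le m\le n\le\bar H_i}\Big\{\Big|\frac{\Lambda(n)-\Lambda(m)}{\Gamma}-(n-m)\Big|-\delta(n-m)\Big\}.
$$

**Lemma VI.2.** *(i) For every $\boldsymbol f$, $e_i/\theta_i\to0$ in probability as $\alpha,\beta\to0$.*

*(ii) Under (B), $\Gamma_i$ is continuous on $\mathcal K_i$. If (3) also holds, then $\mathsf E_{\boldsymbol f}e_i\le C(\mathcal R_i(\bar H_i;f_i)+\log L)$ on $\mathcal K$.*

*Proof.* See Appendix B. ∎

**Theorem VI.2.** *For every choice of codes and every $\boldsymbol f$, as $\alpha,\beta\to0$ in any manner,*
$$
\mathsf E_{\boldsymbol f}T^\star\sim\mathcal J_{\boldsymbol f}\sim\Psi(\theta).
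$$

*Proof.* Apply Lemma A.1 with $\mathcal K_i=\{f_i\}$ and $\gamma=(1-\delta)\Gamma_i$. Let $\Omega_0$ be the event that, for every $i$, the conclusions of Lemma A.1(iii) hold and $\tau_i=\sigma_i^{h_i}\le\bar H_i$. By that lemma and (12),
$$
\mathsf P(\Omega_0^c)\le2M/z+\alpha+\beta+C\sum_ie^{-c\bar H_i}. \tag{15}
$$
On $\Omega_0$ we have $\Lambda(\tau_i-1)<b\le\Lambda(\tau_i)$. Therefore, for $0\le n<\tau_i$,
$$
(1-\delta)(\tau_i-n)-1-e_i\le\frac{b-\Lambda(n)}\Gamma\le(1+\delta)(\tau_i-n)+e_i. \tag{16}
$$
The forecast $\hat r_i(n)$ is at least the middle term. Once $n\ge C\log z$, it is at most that term divided by $1-\delta$. Since $(1+\delta)/(1-\delta)\le1+3\delta$, Lemma V.1 applies with
$$
w:=C\log z+1+2\max_ie_i.
$$
Using also (16) at $n=0$, we obtain, on $\Omega_0$,
$$
T^\star\le\Psi(\tau)+Cw,\qquad|\tau_i-\theta_i|\le\delta\bar H_i+w. \tag{17}
$$

By Lemma VI.2(i), $w/\Psi(\theta)\to0$ in probability. Since $\delta$ can be arbitrarily small, (15) and (17) show that $(T^\star/\Psi(\theta)-1)^+\to0$ in probability. By (13) and Lemma A.1(i), $T^\star/\Psi(\theta)$ has bounded second moment, so the convergence holds in mean. Theorem IV.1 completes the proof. ∎

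In particular, the lower bound of [1] is attained under the hard budget (2), without a density estimator or a lower bound on target sampling frequencies.

**Theorem VI.3.** *Assume (B) and (3). For every choice of codes and every $\boldsymbol f\in\mathcal K$,*
$$
\mathsf E_{\boldsymbol f}T^\star\le\mathcal J^{\rm s}_{\boldsymbol f}+C\Big(\sum_i\mathcal R_i(\lceil CL\rceil;f_i)+\log L\Big).
$$
*The same bound holds with $\mathcal J_{\boldsymbol f}$ in place of $\mathcal J^{\rm s}_{\boldsymbol f}$ if $K\le1$, if $K=M$, or if $|\max_i\theta_i-\sum_i\theta_i/K|\ge\eta L$ for a fixed $\eta>0$.*

*Proof.* Since $\Gamma_i$ is continuous, Lemma A.1 makes (15) and (17) uniform on $\mathcal K$. In particular, $\mathsf P(\Omega_0^c)\le C/L$. By (13) and Lemma A.1(i),
$$
\mathsf E[T^\star;\Omega_0^c]\le CL\,\mathsf P(\Omega_0^c)+C\sum_i\mathsf E(\tau_i-\bar H_i)^+\le C.
$$
The first claim now follows from (17), Lemma VI.2(ii) and (14).

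If $K\le1$ then $\Psi(\tau)=V$, and if $K=M$ then $\Psi(\tau)=U$. In the remaining case, choose $\delta$ so small that $(1+M/K)\delta\max_i\bar H_i\le\eta L$. By (17), on $\Omega_0$ we have $\Psi(\tau)\le U+Cw$ if $\max_i\theta_i>\sum_i\theta_i/K$, and $\Psi(\tau)\le V+Cw$ otherwise. In each case, one of the first two inequalities in (14) applies. ∎

## VII. Minimax regret

We now show that the redundancy term cannot be reduced. The minimax regret over a set $\mathcal K$ is
$$
\mathcal M(\mathcal K):=\inf_{\mathcal C(\alpha,\beta,K)}\ \sup_{\boldsymbol f\in\mathcal K}\big(\mathsf E_{\boldsymbol f}T-\mathcal J_{\boldsymbol f}\big).
$$

**Condition (P).** Each $\mathcal K_i$ is a compact subset of $\Phi_i^1$. There are a positive density $f_{0i}\in\Phi_i^0$ and $B<\infty$ such that
$$
|\log(f/f_{0i})|\le B,\qquad\mathsf E_g[f/f_{0i}]\le1\qquad\text{for all }f\in\mathcal K_i,\ g\in\Phi_i^0.
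$$

The second requirement is automatic when $\Phi_i^0=\{f_{0i}\}$. Under (P), $\Gamma_i(f)=D(f,f_{0i})$, which is continuous on $\mathcal K_i$. We define the *coding delay* of source $i$ by
$$
\mathcal D_i(L):=\inf_{q}\ \sup_{f\in\mathcal K_i}\frac{D(f^{\otimes n_f},q_{n_f})}{\Gamma_i(f)},\qquad n_f:=\lceil L/\Gamma_i(f)\rceil,
$$
where the infimum is over codes. By (9), $\mathcal D_i(L)\asymp\mathcal R^*(\lceil L\rceil;\mathcal K_i)$.

**Theorem VII.1.** *Assume (P) and (3), and suppose that the budget binds:*
$$
\sum_i\frac1{\Gamma_i(f_i)}>K\max_i\frac1{\Gamma_i(f_i)}\qquad\text{for all }\boldsymbol f\in\mathcal K. \tag{18}
$$
*Then, for every $\epsilon>0$ and all large $L$,*
$$
\Big|\mathcal M(\mathcal K)-\frac1K\sum_i\mathcal D_i(L)\Big|\le\epsilon\sum_i\mathcal D_i(L)+C\log L .
$$
*In particular, $\mathcal M(\mathcal K)\sim K^{-1}\sum_i\mathcal D_i(L)$ whenever $\sum_i\mathcal D_i(L)/\log L\to\infty$.*

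*Proof.* By compactness, $\sum_i\theta_i/K\ge\kappa^3\max_i\theta_i$ on $\mathcal K$ for every $\kappa>1$ close enough to one. Fix such a $\kappa$. Cover $\mathcal K_i$ by the finitely many nonempty compact slices
$$
\mathcal K_{i,x}=\{f\in\mathcal K_i:x\le\Gamma_i(f)\le\kappa x\},
$$
where $x$ is an integer power of $\kappa$. Put $\bar{\mathcal D}_i=\max_x\mathcal R^*(\lceil L/x\rceil;\mathcal K_{i,x})/x$. Restricting to one slice and using (9) gives the first inequality below, and averaging nearly minimax codes of the slices gives the second:
$$
\kappa^{-4}\bar{\mathcal D}_i\le\mathcal D_i(L)\le\bar{\mathcal D}_i+C. \tag{19}
$$

*Step 1: upper bound.* On a product of slices $\mathcal K_{i,x_i}$, take $\gamma_i=x_i/\kappa$. Lemma A.1(i) gives $\mathsf EU\le\kappa^2\max_i\theta_i+C$. Applying (10) to $T^\star$ gives $\mathsf EV\ge(1-o(1))\sum_i\theta_i/K$, uniformly on $\mathcal K$. Hence $\mathsf EU\le\mathsf EV$ for large $L$, and, for any codes,
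$$
\mathsf E_{\boldsymbol f}T^\circ\le\mathsf E_{\boldsymbol f}V+C. \tag{20}
$$
For each source, use the average over $x$ of codes that are within one of minimax for $\mathcal K_{i,x}$ at horizon $\lceil\kappa b_1/x\rceil+1$. By (9), (14) and (20),
$$
\mathcal M(\mathcal K)\le\frac{\kappa^4}K\sum_i\bar{\mathcal D}_i+C\log L. \tag{21}
$$

*Step 2: the oracle.* Fix $\boldsymbol f\in\mathcal K$, and let $Z_n=\sum_{k\le n}\log(f_i/f_{0i})(X_i(k))$. For the code $q_n=f_i^{\otimes n}$, condition (P) shows that $e^{Z_n}$ is a numeraire. With this choice, $\Lambda(n)\ge Z_n-\log(2n(n+1))$, so
$$
Z_\sigma\le b_1+B+\log(2\sigma^2).
$$
Wald's identity, Jensen's inequality and $\mathsf E\sigma\le CL$ give $\Gamma\,\mathsf E\sigma\le L+C\log L$. The policy built from these codes is valid for all densities. Thus (20) yields
$$
\mathcal J_{\boldsymbol f}\le\frac1K\sum_i\frac L{\Gamma_i(f_i)}+C\log L. \tag{22}
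$$

*Step 3: every policy defines a code.* Fix a policy in $\mathcal C(\alpha,\beta,K)$ with finite expected stopping time on $\mathcal K$. Fix $i$ and the densities of the other sources. Let $\mathcal K_{i,x}$ be a slice attaining $\bar{\mathcal D}_i$, let $f_i$ belong to it, and put $n=\lfloor L/(\kappa^2x)\rfloor$. Denote by $\mathsf P_0$ the law with $f_i$ replaced by $f_{0i}$. The event $G=\{T<\infty,\ i\in\Delta\}$ satisfies $\mathsf P_0(G)\le\alpha$ and $\mathsf P_{\boldsymbol f}(G^c)\le\beta$.

Let $y=(1+1/\kappa)L/2$. Since $n\Gamma\le L/\kappa$, a change of measure and Hoeffding's inequality give
$$
\mathsf P_{\boldsymbol f}(N_i(T)<n)\le\beta+e^y\alpha+\mathsf P_{\boldsymbol f}\Big(\max_{m\le n}Z_m>y\Big)\le Ce^{-cL}.
$$
Hence $\nu=N_i(T)\vee n$ satisfies $\mathsf E_{\boldsymbol f}\nu\le\mathsf E_{\boldsymbol f}N_i(T)+C$. Define
$$
\varphi:=\alpha+\mathsf P_0\big(G\mid X_i(1),\dots,X_i(n)\big),\qquad
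\tilde q:=f_{0i}^{\otimes n}\,\varphi/\mathsf E_0\varphi .
$$
The density $\tilde q$ does not depend on $f_i$, and $\mathsf E_0\varphi\le2\alpha$.

Let $S=e^{Z_n}(\mathbf 1_G/\varphi+\mathbf 1_{G^c})$, so that $\mathsf E_0S\le2$. Enlarge the filtration of source $i$ by all other sources and the randomization. Then $\nu$ is a stopping time at which $S$ is known, and so $\mathsf E_{\boldsymbol f}[Se^{-Z_\nu}]\le2$. Using Jensen's inequality, Wald's identity and $\log(1/\varphi)\le L$, we obtain
$$
\begin{aligned}
\Gamma\,\mathsf E_{\boldsymbol f}\nu
&\ge n\Gamma+\mathsf E_{\boldsymbol f}\log(1/\varphi)-\beta L-\log2\\
&=D(f_i^{\otimes n},\tilde q)-\log\mathsf E_0\varphi-\beta L-\log2 .
\end{aligned}
$$
Therefore
$$
\mathsf E_{\boldsymbol f}N_i(T)\ge\frac L{\Gamma_i(f_i)}+\frac{D(f_i^{\otimes n},\tilde q)}{\kappa x}-C. \tag{23}
$$

*Step 4: averaging.* Draw the $f_i$ independently from priors on the selected slices that attain (8) within one at the respective horizons $n$. Conditionally on the other densities, $\tilde q$ is fixed. By (8) and (9), the second term in (23) therefore has mean at least $\kappa^{-4}\bar{\mathcal D}_i-C$. Summing over $i$ and using (1) and (22), we get
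$$
\mathcal M(\mathcal K)\ge\frac{\kappa^{-4}}K\sum_i\bar{\mathcal D}_i-C\log L .
$$
Together with (19) and (21), this proves the theorem when $\kappa$ is close enough to one. ∎

For $K\le1$ we have $T^\star=\lceil V\rceil$, so the hard-budget policy also attains this constant. For identical classes, the order of the regret is determined for every $K<M$.

**Corollary VII.1.** *Assume (3) and $K<M$. Suppose that all sources have the same compact classes $\Phi^0,\Phi^1$, and that (P) holds with $\mathcal K_i=\Phi^1$. Suppose also that $\mathcal R^*(n;\Phi^0)=O(\mathcal R^*(n;\Phi^1))$ and $\mathcal R^*(n;\Phi^1)/\log n\to\infty$. Then, as $L\to\infty$, the minimax regret over all $\boldsymbol f$ is of order $\mathcal R^*(\lceil L\rceil;\Phi^1)$.*

*Under (B), the same is true for policies that satisfy (2), with regret measured from $\mathcal J^{\rm s}_{\boldsymbol f}$.*

*Proof.* The upper bounds follow from Theorems VI.1 and VI.3, applied to each $\boldsymbol\Phi_A$ with nearly minimax codes at horizon $\lceil CL\rceil$, and from (9).

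For the lower bound, cover $\Phi^1$ by finitely many compact slices on which the information number varies by a factor smaller than $M/K$. The $M$th power of each slice satisfies (18). For every $L$, some slice has minimax redundancy at least $\mathcal R^*(\lceil L\rceil;\Phi^1)-C$, so Theorem VII.1 gives the claim.

Under (B), Theorem VI.3 with the codes $f_i^{\otimes n}$ gives $\mathcal J^{\rm s}_{\boldsymbol f}\le\mathcal J_{\boldsymbol f}+C\log L$ on these powers. The lower bound therefore also holds relative to $\mathcal J^{\rm s}_{\boldsymbol f}$. ∎

## VIII. Examples

Consider a class of densities on $[0,1]^d$ with values in $[1/2,2]$. If its $\mathsf L^2$ metric entropy is of order $\epsilon^{-p}$, its minimax redundancy is of order $n^{p/(p+2)}$ [18]. If it has finite $\mathsf L^1$ bracketing numbers, it satisfies (B). For two disjoint compact classes of this kind, (4) follows from Lemma III.1 and Pinsker's inequality. In the first two examples, $K<M$.

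**Smooth anomalies.** Let $\mathcal G$ consist of the densities with values in $[1/2,2]$ whose Hölder norm of order $s>0$ is at most $2$. Take $\Phi^0=\{1\}$ and $\Phi^1=\{f\in\mathcal G:\|f-1\|_1\ge\epsilon_0\}$, with $\epsilon_0>0$ small. The convex class $\mathcal G$ has finite bracketing numbers and entropy of order $\epsilon^{-d/s}$ [18], [19]. The class $\Phi^1$ contains a homothetic copy of $\mathcal G$, so its entropy has the same order. By Corollary VII.1, the minimax regret is
$$
\asymp L^{d/(2s+d)} .
$$
This is much larger than the parametric order $\log L$, and the exponent approaches one as $s\to0$.

**Monotone densities.** The following is a variant of the nonparametric example simulated in [1]. Among densities on $[0,1]$ with values in $[1/2,2]$, let $\Phi^0$ contain the nondecreasing ones. Let $\Phi^1$ contain the nonincreasing ones with $\|f-1\|_1\ge\epsilon_0$, where $\epsilon_0$ is small. Chebyshev's integral inequality gives $\int fg\le1$ for $f\in\Phi^1$ and $g\in\Phi^0$, so (P) holds with $f_{0i}=1$. Both classes have finite bracketing numbers and entropy of order $1/\epsilon$ [19], [20]. The minimax regret is therefore
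$$
\asymp L^{1/3}.
$$

**Gaussian mixtures.** Let the hypotheses be disjoint compact sets of Gaussian location mixtures, with fixed variance and means in a fixed compact interval. The regularity conditions of [1] hold for these mixtures, so Lemma III.1 gives (4). Their $\mathsf L^1$ bracketing entropy is $O(\log^2(1/\epsilon))$ [21]. Averaging the products of the normalized upper brackets at $\epsilon=1/n$ gives redundancy $O(\log^2n)$. By Theorem VI.1, the regret is $O(\log^2L)$, uniformly in $\boldsymbol f$ and for every $K$.

## IX. Conclusion

Up to $O(\log L)$, the delay caused by unknown densities is controlled by their coding redundancy, for arbitrary testable hypotheses. Under (P) and a binding budget, this description is exact to leading order whenever the redundancy grows faster than logarithmically.

Three questions remain open. Without (P), the minimax regret may be smaller than our upper bound. We have not determined the leading constant when (18) fails, or under the hard budget when $K>1$. Finally, the numeraires are defined by an optimization problem, and we have not addressed their efficient computation.

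## Appendix A

This appendix proves two lemmas on a single source $i$ with density $f\in\Phi_i^h$. We use the abbreviations of Section VI and write $X(k)=X_i(k)$.

We need an elementary bound. Suppose that $y_k$ are iid, with $\mathsf Ey_1\le-\eta<0$ and $\mathsf Ee^{\lambda|y_1|}\le B$. A second-order expansion gives $\mathsf Ee^{vy_1}\le1$ for some $v>0$ depending only on $\eta,\lambda,B$. Bounding a maximum of exponentials by their sum and using Jensen's inequality, we get
$$
\mathsf E\max_{0\le m\le n\le H}\sum_{m<k\le n}y_k\le\frac2v\log(H+1). \tag{24}
$$

**Lemma A.1.** *Let $\mathcal K_i\subseteq\Phi_i^h$ be compact, and let $\gamma$ be continuous on $\mathcal K_i$, with $0<\gamma<\Gamma_i$. For every $f\in\mathcal K_i$, writing $\gamma=\gamma(f)$, the following hold.*

*(i) $\mathsf P(\sigma>n)\le Ce^{-cn}$ for all $n\ge b/\gamma$.*

*(ii) There is an index $j$ such that, for all $H\ge2$,*
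$$
\mathsf E\max_{0\le m\le n\le H}\{\gamma(n-m)-Y_j(m,n)\}\le C\log H.
$$

*(iii) With probability at least $1-2/z$, we have $\hat\Gamma_i^{1-h}(n)=0$ and $\hat\Gamma_i^h(n)\le\Gamma$ for all $n$, and $\hat\Gamma_i^h(n)\ge\gamma$ for all $n\ge C\log z$.*

*Proof.* By (6) and compactness, there are $J$ and $\eta>0$ such that every $f\in\mathcal K_i$ has an index $j\le J$ with $\mu_j(f)\ge\gamma(f)+\eta$. Fix this index.

Since $\Lambda(n)\ge Y_j(0,n)-J\log2-\log(2n(n+1))$, Hoeffding's inequality gives $\mathsf P(\Lambda(n)<\gamma n)\le Ce^{-cn}$. This proves (i).

The variable $\gamma(n-m)-Y_j(m,n)$ is at most $\gamma k_j$ plus a sum of iid bounded terms $\gamma k_j-\log S_j$, each with mean at most $-\eta$. The argument for (24) proves (ii).

By Hoeffding's inequality and a union bound, with probability at least $1-1/z$,
$$
|Y_l(0,n)-n\mu_l(f)|\le a_l(n)\qquad\text{for all }l,n\ge1.
$$
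On this event $\hat\Gamma_i^h(n)\le\Gamma$, and $\hat\Gamma_i^h(n)\ge\mu_j(f)-2a_j(n)/n\ge\gamma$ for $n\ge C\log z$. The same deviation bound applies to the sequence associated with $(i,1-h)$. Its members are e-variables under $f$, so their expected logarithms are nonpositive. This proves (iii). ∎

A *randomized e-variable of order $n$* is a nonnegative function of $X(1),\dots,X(n)$ and of a variable $\omega$ independent of them, whose average over $\omega$ is an e-variable for $\Phi_i^{1-h}$. The average is taken under the true law of $\omega$. The variable $\omega$ may contain other sources or later observations.

**Lemma A.2.** *Let $Q_1,\dots,Q_J$ be randomized e-variables of orders $n_1,\dots,n_J\in[H]$. Then*
$$
\mathsf E\max_l\big(\log Q_l-\Lambda(n_l)\big)^+\le\mathcal R_i(H;f)+\log\big(2(J+1)(H+1)^3\big).
$$

*Proof.* We may assume that $\mathcal R_i(H;f)<\infty$. Then $\rho_n:=q_n/f^{\otimes n}$ and $W_n$ are almost surely positive for $n\le H$. Put $n_0=0$ and $Q_0=W_0=\rho_0=1$. For $0\le l\le J$,
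$$
\log\frac{Q_l}{W_{n_l}}=\log\frac{\rho_{n_l}Q_l}{W_{n_l}}+\log\frac{\rho_H}{\rho_{n_l}}-\log\rho_H .
$$
By (7), $\mathsf E[\rho_{n_l}Q_l/W_{n_l}]\le1$. Since $q$ is a code, $\mathsf E[\rho_H/\rho_n]\le1$ for $0\le n\le H$. By Jensen's inequality, the expected maxima of the first two terms are at most $\log(J+1)$ and $\log(H+1)$. The last term has mean $\mathcal R_i(H;f)$. Finally, $\Lambda(n)\ge\log W_n-\log(2(H+1)^2)$ for $n\le H$. ∎

## Appendix B

This appendix proves Lemma VI.2. We write $f=f_i$, $h=h_i$ and $H=\bar H_i$.

*Proof of (i).* Let $\underline\Lambda$ be the statistic $\Lambda$ with $W_n$ deleted. It does not depend on the code. By (6) and the strong law, $\liminf_n\underline\Lambda(n)/n\ge\Gamma$. Hence $H^{-1}\max_{n\le H}(\Gamma n-\Lambda(n))^+\to0$ almost surely.

Next, let $\overline\Lambda(n)=\log(1+\sum_{m=1}^ne^{\Lambda(m)})$. Since $\overline\Lambda(n)\ge\underline\Lambda(n)^+$, bounded convergence gives $\mathsf E(\Gamma-\overline\Lambda(n)/n)^+\to0$. By (5) and (11), $\mathsf E\overline\Lambda(n)\le n\Gamma+\log2$. Thus $\overline\Lambda(n)/n\to\Gamma$ in mean, uniformly over codes.

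The sequence $\overline\Lambda$ is nondecreasing and dominates $\Lambda$. Evaluate it at the points $\lceil lH/k\rceil$, $l\in[k]$, let $H\to\infty$, and then let $k\to\infty$. This gives $H^{-1}\max_{n\le H}(\Lambda(n)-\Gamma n)^+\to0$ in probability. The claim follows from $\Gamma e_i\le2\max_{n\le H}|\Lambda(n)-\Gamma n|$. ∎

*Proof of (ii).* Under (B), Lemma III.1 gives $\Gamma_i(f)=\inf_{g\in\Phi_i^{1-h}}D(f,g)$. For fixed $g$, the moment bound in (B) makes the functions $(f/g)\log(f/g)$ uniformly integrable under $g$. Thus $D(\cdot,g)$ is $\mathsf L^1$-continuous, and $\Gamma_i$ is upper semicontinuous. It is also lower semicontinuous, and hence continuous.

Call a nonnegative random variable *small* if its mean is at most $C(\mathcal R_i(H;f)+\log L)$. We bound the increments of $\Lambda$ from both sides, up to small variables that do not depend on $m$ or $n$.

*Lower bound.* Take $j$ from Lemma A.1(ii) with $\gamma=(1-\delta)\Gamma_i$. For $0\le m<n\le H$, the variable $e^{\Lambda(m)+Y_j(m,n)}$ is an e-variable of order $n$. By Lemmas A.1(ii) and A.2, there is a small $\xi_1$ such that
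$$
\Lambda(n)-\Lambda(m)\ge(1-\delta)\Gamma(n-m)-\xi_1. \tag{25}
$$

*Upper bound.* Let $\epsilon=\delta\min_{\mathcal K_i}\Gamma_i/4$, and keep the brackets from (B) that meet $\Phi_i^{1-h}$. Call a bracket *near* if $\mathsf E_f\log(f/u)\le\Gamma+2\epsilon$, and *far* otherwise. A near bracket satisfies $\mathsf E_f\log(f/\ell)\le\Gamma+3\epsilon$.

Choose $g_0\in\Phi_i^{1-h}$ with $D(f,g_0)\le\Gamma+\epsilon/2$. By (B), the variables $|\log(f/\ell)|$, $|\log(f/u)|$ and $|\log(f/g_0)|$ have uniformly bounded exponential moments. By (24), there is a small $\zeta$ such that, for all $0\le m\le n\le H$,
$$
\sum_{m<k\le n}\log\frac f\ell(X(k))\le(\Gamma+4\epsilon)(n-m)+\zeta\quad\text{for near brackets}, \tag{26}
$$
$$
\sum_{k\le m}\log\frac fu(X(k))\ge(\Gamma+\epsilon)m-\zeta\quad\text{for far brackets}, \tag{27}
$$
and $\sum_{k\le n}\log(f/g_0)(X(k))\le(\Gamma+\epsilon)n+\zeta$.

By (11), the variable
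$$
\xi_2:=\log\Big(1+\sum_{n\ge1}e^{\Lambda(n)}\prod_{k\le n}\frac{g_0}f(X(k))\Big)
$$
has mean at most $\log2$. It satisfies
$$
\Lambda(n)\le(\Gamma+\epsilon)n+\zeta+\xi_2,\qquad n\le H. \tag{28}
$$
This handles the increments with $m=0$.

For $1\le m<n\le H$, let $Q_{m,n}$ be the minimum, over the retained brackets, of
$$
e^{\Lambda(n)}\prod_{m<k\le n}\frac\ell f(X(k))\quad\text{(near)},\qquad\prod_{k\le m}\frac fu(X(k))\quad\text{(far)}.
$$
We claim that $Q_{m,n}$ is a randomized e-variable of order $m$, with $\omega=(X(m+1),\dots,X(n))$. Let $g\in\Phi_i^{1-h}$, and integrate against $g^{\otimes m}\otimes f^{\otimes(n-m)}$. If $g$ lies in a near bracket, the integral is at most $\mathsf E_ge^{\Lambda(n)}\le1$, because $\ell\le g$. If $g$ lies in a far bracket, the integral is at most one, because $g\le u$.

Lemma A.2 now gives a small $\xi_3$ with $\log Q_{m,n}\le\Lambda(m)+\xi_3$ for all these pairs. If the minimum is attained at a near bracket, (26) yields
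$$
\Lambda(n)-\Lambda(m)\le(\Gamma+4\epsilon)(n-m)+\zeta+\xi_3 .
$$
If it is attained at a far bracket, (27) and (28) yield
$$
\Lambda(n)-\Lambda(m)\le(\Gamma+\epsilon)(n-m)+2\zeta+\xi_2+\xi_3 .
$$
Since $4\epsilon\le\delta\Gamma$, these bounds and (25) show that $e_i$ is small. ∎
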